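# Mean Field Langevin Actor-Critic Revisited: Global Optimality from Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Yamamoto, Oko, Yang and Suzuki (2024) bound the optimality gap of the *mean-field Langevin policy gradient* (MFLPG) at time $t$ by $2Re^{-\alpha\lambda t}+\mathcal O(\sqrt\lambda)$, where $\lambda$ is the regularization parameter. We prove this theorem, under the same hypotheses, with one use of Jensen's inequality and one of the Cauchy–Schwarz inequality. The resulting bound has a smaller constant and no exponential term. The proof needs no log-Sobolev inequality, no differential inequality and no estimate of the critic's error. It shows that one of the original hypotheses, a bound on the proximal Gibbs distribution, already forces near-optimality at every time. An example shows that the theorem is false without that hypothesis. Separately, we give a short proof of the companion theorem on *mean-field Langevin TD learning* (MFLTD), strengthened to a last-iterate bound.

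## 1. Introduction

Neural actor-critic methods are hard to analyze because the return is not concave in the policy and the actor relies on an inexact critic. Early global guarantees handled these problems by keeping the networks close to their initialization (Wang et al., 2020). Yamamoto et al. (2024), cited below as YOYS, instead train two-layer networks by Langevin dynamics in the mean-field regime. Their main result, Theorem 2, states that the law $\rho_t$ of the actor's parameters satisfies

$$
\max_\pi J_\pi-J[\rho_t]\le 2Re^{-\alpha\lambda t}+\mathcal O(\sqrt\lambda)\qquad(t\ge0,\ \lambda>0). \tag{1}
$$

Here $R$ bounds the network output and $\alpha>0$ is a log-Sobolev constant.

Their proof differentiates a free energy along a perturbed Fokker–Planck equation and applies a log-Sobolev inequality. It then compares a relative entropy with the optimality gap, inserts a convergence theorem for the critic, and concludes by Grönwall's inequality. This leads us to ask:

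*How much of the training dynamics is needed to prove (1)?*

None of it is needed. The hypotheses provide a distribution, close in relative entropy to the Gaussian $\nu$, whose network equals the advantage function. Jensen's inequality under this distribution bounds the squared norm of the advantage by $2M\lambda$, where $M$ is the entropy bound in the hypotheses. A policy with a small advantage is nearly optimal.

**Our Contributions** We keep the algorithm and the assumptions of YOYS.

1. We prove their main theorem with the bound $\frac{\kappa}{1-\gamma}\sqrt{2M\lambda}$, valid for every time and every critic (Theorem 2). Appendix B contains the whole proof and is independent of the other appendices.
2. We prove their theorem on the critic by completing a square, which turns the outer loop into a perturbed contraction (Theorem 1).
3. We examine a two-armed bandit (Proposition 1). It shows that the Gibbs hypothesis cannot be omitted from (1). It also shows that their discretized bound is false as printed. Corollary 1 implies the corrected bound.

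**Related Works** The closest argument is the proof of Lemma 3 in YOYS. Three of our ingredients appear there: a formula for $\mathrm{KL}(\nu\|\widehat\rho)$ as a log-partition function, a test measure representing the advantage up to sign, and the performance difference identity of Kakade & Langford (2002). YOYS compare a rescaled test measure with $\rho_t$. This leaves a term $\mathrm{KL}(\rho_t\|\widehat\rho_t)$ for the dynamics to control. We compare the test measure only with $\nu$, so that term never arises. The Jensen step is the elementary half of the Gibbs variational principle (Donsker & Varadhan, 1975).

We know of no other proof of (1). For entropy-regularized MDPs, Agazzi & Lu (2020) study the optimality of limits of mean-field policy gradient. Leahy et al. (2022) and Lascu & Majka (2025) obtain exponential rates under strong regularization. Šiška & Zhang (2026) and Zhu et al. (2026) use log-Sobolev inequalities for a different flow, which moves actions instead of network parameters.

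Our treatment of the critic follows the error-propagation pattern of fitted value iteration (Munos & Szepesvári, 2008), with the contraction of Tsitsiklis & Van Roy (1997). Like YOYS, we take the convergence of the convex inner loop from Nitanda et al. (2022) and Chizat (2022). Settai et al. (2026) prove last-iterate convergence for a related method, mean-field semi-gradient TD.

## 2. Background

Consider a Markov decision process $(\mathcal S,\mathcal A,\gamma,P,r)$ with $\gamma\in(0,1)$ and a fixed initial state distribution. We write $x=(s,a)$, and $x_k=(s_k,a_k)$ for the trajectory. The $L^2(\mu)$ norm is $\|\cdot\|_\mu$. For a policy $\pi$, set

$$
Q_\pi(x)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{k\ge0}\gamma^kr(x_k)\,\Big|\,x_0=x\Big],\qquad
V_\pi(s)=\int Q_\pi(s,a)\,\pi(\mathrm da|s).
$$

**Policy Gradient** The return is $J_\pi=\mathbb E[V_\pi(s_0)]$ and the advantage is $A_\pi=Q_\pi-V_\pi$. The visitation measure is $\sigma_\pi=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathrm{Law}_\pi(x_k)$. An optimal policy $\pi^*$ has return $J^*$ and visitation measure $\sigma^*$.

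**Temporal-Difference Learning** As in YOYS, each policy has a stationary state-action distribution $\varsigma_\pi$. The critic approximates $Q_\pi$ in $L^2(\varsigma_\pi)$, using the fact that $Q_\pi$ is the fixed point of

$$
\mathcal T^\pi Q(x)=(1-\gamma)r(x)+\gamma\,\mathbb E_\pi[Q(x_1)\mid x_0=x].
$$

## 3. Mean-field Langevin Actor Critic

We recall the model and algorithm of YOYS.

**Parameterization of Policy and Q-Function** State-action pairs lie in the unit ball of $\mathbb R^{d-2}$. For $\theta=(w,b)\in\mathbb R^{d-1}\times\mathbb R$ and a probability measure $\rho$ on $\mathbb R^d$, define

$$
h_\theta(x)=R\,\beta(b)\,\phi\big(w^\top(x,1)\big),\qquad
f_\rho=\int h_\theta\,\rho(\mathrm d\theta),\qquad
\pi_\rho(a|s)\propto e^{-f_\rho(s,a)}.
$$

We write $J[\rho]=J_{\pi_\rho}$ and $\nu=\mathcal N(0,I_d)$. A network with $m$ neurons $\Theta=(\theta^1,\dots,\theta^m)$ corresponds to the empirical measure $\rho_\Theta=\frac1m\sum_i\delta_{\theta^i}$.

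**Assumption 1** (Network)**.** *The functions $\phi,\beta:\mathbb R\to[-1,1]$ are Lipschitz with Lipschitz derivatives, and $\beta$ is odd.*

### 3.1. Actor Update: Mean-field Langevin Policy Gradient

Let $\rho_t$ be the law of $\theta_t$, and let $\sigma_t$ and $\varsigma_t$ be the visitation and stationary measures of $\pi_{\rho_t}$. The actor starts from $\rho_0=\nu$ and follows

$$
\mathrm d\theta_t=-\big(\mathbb E_{\sigma_t}[A_t\nabla h_{\theta_t}]+\lambda\theta_t\big)\,\mathrm dt+\sqrt{2\lambda}\,\mathrm dW_t,
$$

where $A_t$ is the critic's estimate of the advantage. The *proximal Gibbs distribution* of $\rho$ is built from the true advantage:

$$
\widehat\rho(\mathrm d\theta)\propto e^{-g_\rho(\theta)/\lambda}\,\nu(\mathrm d\theta),\qquad
g_\rho(\theta)=\mathbb E_{\sigma_{\pi_\rho}}[A_{\pi_\rho}h_\theta]. \tag{2}
$$

**Remark 1.** *Formula (2) follows Eq. (2) and Appendix D.3 of YOYS. With the normalizations of Section 2, the exact first variation of $-J$ is $g_\rho/(1-\gamma)$. Using it in (2) would replace $\lambda$ by $(1-\gamma)\lambda$ in Lemma 2, which only improves Theorem 2.*

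### 3.2. Critic Update: Mean-field Langevin TD Learning

Fix a policy $\pi$, a regularization parameter $\tau=\lambda_{\mathrm{TD}}>0$ and an initial network $Q^{(0)}$. Up to an additive constant, the objective of outer step $l$ is

$$
\mathbb E_{\varsigma_\pi}\big[(Q^{(l)}-\mathcal T^\pi Q^{(l)})f_q\big]+\frac{\|f_q-Q^{(l)}\|_{\varsigma_\pi}^2}{2(1-\gamma)}+\tau\,\mathrm{KL}(q\|\nu).
$$

Completing the square and discarding another constant gives

$$
\mathcal L_l[q]=\frac{\|f_q-Y_l\|_{\varsigma_\pi}^2}{2(1-\gamma)}+\tau\,\mathrm{KL}(q\|\nu),\qquad
Y_l=\gamma Q^{(l)}+(1-\gamma)\mathcal T^\pi Q^{(l)}. \tag{3}
$$

The inner loop starts from $q_0=\nu$ and evolves $q_u=\mathrm{Law}(\omega_u)$ by

$$
\mathrm d\omega_u=-\nabla U[q_u](\omega_u)\,\mathrm du+\sqrt{2\tau}\,\mathrm dW_u,\qquad
U[q](\omega)=\frac{\mathbb E_{\varsigma_\pi}[(f_q-Y_l)h_\omega]}{1-\gamma}+\frac\tau2\|\omega\|_2^2 .
$$

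After time $S$ it returns $Q^{(l+1)}=f_{q_S}$. There are $T_{\mathrm{TD}}$ outer steps.

Let $\alpha_{\mathrm{TD}}>0$ be a log-Sobolev constant common to the probability measures proportional to $e^{-U[q]/\tau}$. This means that relative entropy with respect to each of them is at most the relative Fisher information divided by $2\alpha_{\mathrm{TD}}$. For bounded rewards such a constant exists, because these measures are uniformly bounded perturbations of $\nu$ (Holley & Stroock, 1987).

## 4. Main Results

Assumptions 1–4 are numbered as in YOYS.

**Assumption 2** (Reward)**.** *The reward satisfies $|r|\le R_r$, where $2R_r\le R$.*

**Assumption 3** (Value Function Class)**.** *For every policy $\pi$, both $Q_\pi$ and $A_\pi$ belong to*
$$
\mathcal F_{R,M}=\{f_\mu:\mathrm{KL}(\mu\|\nu)\le M\}.
$$

YOYS display this class with the output weight as a coordinate. We write it in the coordinates $\theta$, which is how their proofs use it; see their Eq. (42).

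### 4.1. Mean-field Langevin TD Learning

This subsection is not needed for the main theorem. Put $c=\gamma(2-\gamma)$, so that $1-c=(1-\gamma)^2$, and

$$
B=\frac{4R^3}{(1-\gamma)^{5/2}}\,\tau^{-1/2}e^{-\alpha_{\mathrm{TD}}\tau S}+\frac{2M}{1-\gamma}\,\tau .
$$

**Lemma 1** (One-Step Contraction)**.** *Under Assumptions 1–3,*
$$
\|Q^{(l+1)}-Q_\pi\|_{\varsigma_\pi}^2\le c^2\,\|Q^{(l)}-Q_\pi\|_{\varsigma_\pi}^2+(1-\gamma)^2B .
$$

The proof is in Appendix A.1. The target $Y_l$ is closer to $Q_\pi$ by the factor $c$, and the regression (3) preserves this gain up to a small error.

**Theorem 1** (Global Convergence of the MFLTD)**.** *Under Assumptions 1–3, for all $\tau,S>0$ and $l\ge0$,*
$$
\|Q^{(l)}-Q_\pi\|_{\varsigma_\pi}^2\le4R^2c^{2l}+B .
$$
*Consequently,*
$$
\frac1{T_{\mathrm{TD}}}\sum_{l=1}^{T_{\mathrm{TD}}}\|Q^{(l)}-Q_\pi\|_{\varsigma_\pi}^2\le\frac{8\gamma R^2}{(1-\gamma)^2T_{\mathrm{TD}}}+B .
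$$

The proof is in Appendix A.2. The second bound is Theorem 1 of YOYS, with the factor $8\sqrt3$ in their $C_1$ lowered to $4$ and their $C_2$ term removed.

### 4.2. Mean-field Langevin Policy Gradient

**Assumption 4** (Moment Condition)**.** *For all $t\ge0$,*
$$
\text{(i)}\ \ \|\mathrm d\sigma_t/\mathrm d\varsigma_t\|_{\varsigma_t}\le\iota,\qquad
\text{(ii)}\ \ \|\mathrm d\sigma^*/\mathrm d\sigma_t\|_{\sigma_t}\le\kappa .
$$

The last hypothesis is also one of theirs. YOYS state it without a number in their Lemma 3, and their Theorem 2 assumes all the conditions of that lemma.

**Assumption 5** (Gibbs Condition)**.** *For all $t\ge0$, $\mathrm{KL}(\nu\|\widehat\rho_t)\le M$.*

Our key inequality holds for any parameter distribution, whether or not it comes from training.

**Lemma 2** (Advantage Bound)**.** *Under Assumptions 1–3, for every probability measure $\rho$ on $\mathbb R^d$ and every $\lambda>0$,*
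$$
\|A_{\pi_\rho}\|_{\sigma_{\pi_\rho}}^2\le\lambda\big(M+\mathrm{KL}(\nu\|\widehat\rho)\big).
$$

The proof is in Appendix B.1. The performance difference identity turns this into the main theorem.

**Theorem 2** (Global Optimality of the MFLPG)**.** *Under Assumptions 1–3, 4(ii) and 5, for all $t\ge0$ and $\lambda>0$, and for any critic,*
$$
J^*-J[\rho_t]\le\frac{\kappa}{1-\gamma}\sqrt{2M\lambda}\le\widetilde C_1\sqrt\lambda,\qquad
\widetilde C_1=\frac14\Big(R+\frac\kappa{1-\gamma}\Big)^2+2M. \tag{4}
$$
*In particular, (1) holds.*

The proof is in Appendix B.2. The $\mathcal O(\sqrt\lambda)$ term in Appendix D.4 of YOYS equals $\widetilde C_1\sqrt\lambda$ plus a nonnegative critic error. Thus (4) implies their bound with its explicit constant, for all parameter values. We use neither Assumption 4(i) nor their choice $T_{\mathrm{TD}}=1/(\alpha\lambda^{3/2})$.

Lemma 2 allows empirical measures, so discretization needs no further argument.

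**Corollary 1** (Finite Width and Discrete Time)**.** *Suppose Assumptions 1–3 hold. Let $\Theta$ be a random network of any width, such as an iterate of the discretized MFLPG. If the inequalities in Assumptions 4(ii) and 5 hold almost surely with $\rho_\Theta$ in place of $\rho_t$, then*
$$
J^*-\mathbb E\,J[\rho_\Theta]\le\frac{\kappa}{1-\gamma}\sqrt{2M\lambda}.
$$

For width $m$, step size $\eta$ and $T$ steps, Eq. (11) in Theorem 3 of YOYS asserts the bound

$$
2Re^{-\alpha\lambda\eta T/2}+\eta E,\qquad
E=\frac{\mathcal O(1\vee\lambda/\eta)}m+\mathcal O(\lambda^{-1}\vee\eta^{-1})(\eta^2+\lambda\eta)+\frac{\widetilde C_1}2\alpha\lambda^{3/2}+\delta_{\mathrm{TD}}^2, \tag{5}
$$

where $\delta_{\mathrm{TD}}^2$ is of the order of the critic's mean squared error. In their Appendix E, however, $\eta E$ is the error of a single step. Summing their recursion over all steps gives $2E/(\alpha\lambda)$ in its place. Since $2E/(\alpha\lambda)\ge\widetilde C_1\sqrt\lambda$, Corollary 1 implies this corrected bound. We claim neither (5), which is refuted below, nor the $\mathcal O(m^{-2})$ rate derived from it.

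## 5. Analysis of a Two-Armed Bandit

Since our proof relies on Assumption 5, one may ask whether an analysis of the dynamics could establish (1) without it. The next example rules this out.

**Proposition 1** (A Persistent Gap)**.** *There are a two-armed bandit, a network and a number $\epsilon>0$ such that Assumptions 1–3 hold with $R=1$ and $M=\log2$, and every probability measure $\rho$ has the following properties.*

1. *The inequalities of Assumption 4 hold with $\iota=1$ and $\kappa=3$.*
2. *$J^*-J[\rho]\ge2\epsilon/9$.*
3. *If $\lambda=1$, then $\mathrm{KL}(\nu\|\widehat\rho)\le M$.*

*Moreover, the second variation of $J$ is uniformly bounded.*

The proof is in Appendix C. If (1) held under Assumptions 1–4 alone, then letting $t\to\infty$ and afterwards $\lambda\to0$ would contradict item 2.

For $\lambda=1$, the example satisfies Assumptions 1–5 and the second-variation condition in Theorem 3 of YOYS. Take $\eta=1/m$ and $T=m^2$. Then $E=\mathcal O(1)$, so (5) tends to zero as $m\to\infty$. This again contradicts item 2.

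## 6. Conclusion

The global optimality theorem for the MFLPG follows from two elementary inequalities, applied at each time separately. This also affects how the theorem should be read. Bound (4) holds at $t=0$, so the hypotheses already place the initial policy within the stated bias of the optimum. A guarantee that training removes a larger initial gap would need different hypotheses, and Proposition 1 shows that deleting Assumption 5 is not enough.

## A. Mean-field Langevin TD Learning

In this appendix, $\|\cdot\|=\|\cdot\|_{\varsigma_\pi}$ and $e_l=\|Q^{(l)}-Q_\pi\|\le2R$. We use the following published result for the inner loop.

**Proposition 2** (Chizat, 2022, Corollary 3.3; see also Nitanda et al., 2022)**.** *Let $G$ be a convex functional on the probability measures with finite second moment. Suppose that:*

- *$G$ has a first variation $U[q]\in C^1(\mathbb R^d)$, and $\nabla U[q](\omega)$ is Lipschitz in $(q,\omega)$ for the $W_2$ and Euclidean metrics;*
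- *$\mathcal L[q]=G[q]+\tau\int q\log q$ has a minimizer $q_*$;*
- *all probability measures proportional to $e^{-U[q]/\tau}$ satisfy a log-Sobolev inequality with constant $\alpha_{\mathrm{TD}}$.*

*Then the associated mean-field Langevin dynamics, started with $\mathcal L[q_0]<\infty$, satisfies*
$$
\tau\,\mathrm{KL}(q_S\|q_*)\le e^{-2\alpha_{\mathrm{TD}}\tau S}\big(\mathcal L[q_0]-\mathcal L[q_*]\big).
$$

These conditions hold for (3). The squared loss is convex because $f_q$ is linear in $q$. By Assumption 1, $h_\omega$ and $\nabla h_\omega$ are bounded and Lipschitz in $\omega$, uniformly in $x$, which gives the first condition. A minimizer exists because the squared loss is bounded and weakly continuous, and $\mathrm{KL}(\cdot\|\nu)$ has weakly compact sublevel sets. The third condition was checked in Section 3.2.

### A.1. Proof of Lemma 1

*Proof.* Conditional Jensen and the stationarity of $\varsigma_\pi$ give $\|\mathcal T^\pi Q^{(l)}-Q_\pi\|\le\gamma e_l$. Hence

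$$
\|Y_l-Q_\pi\|\le\big(\gamma+(1-\gamma)\gamma\big)e_l=c\,e_l .
$$

Let $q_*$ minimize $\mathcal L_l$. By Assumption 3, choose $q_\pi$ with $f_{q_\pi}=Q_\pi$ and $\mathrm{KL}(q_\pi\|\nu)\le M$. For $z\in(0,1)$, expanding the square and using the convexity of relative entropy gives

$$
\mathcal L_l[q_*]\le\mathcal L_l[(1-z)q_*+zq_\pi]\le(1-z)\mathcal L_l[q_*]+z\mathcal L_l[q_\pi]-\frac{z(1-z)}{2(1-\gamma)}\|f_{q_*}-Q_\pi\|^2 .
$$

Rearrange, divide by $z$ and let $z\to0$. Since $\mathcal L_l[q_*]\ge0$,

$$
\|f_{q_*}-Q_\pi\|^2\le2(1-\gamma)\mathcal L_l[q_\pi]\le c^2e_l^2+2(1-\gamma)\tau M. \tag{6}
$$

Because $\beta$ is odd, $f_\nu=0$. Also $|Y_l|\le R$, so $\mathcal L_l[\nu]\le R^2/(2(1-\gamma))$. Pinsker's inequality and Proposition 2 now give

$$
\|Q^{(l+1)}-f_{q_*}\|\le R\sqrt{2\,\mathrm{KL}(q_S\|q_*)}\le\frac{R^2e^{-\alpha_{\mathrm{TD}}\tau S}}{\sqrt{(1-\gamma)\tau}}=:\delta .
$$

The numbers $e_{l+1}$ and $\|f_{q_*}-Q_\pi\|$ lie in $[0,2R]$ and differ by at most $\delta$, so their squares differ by at most $4R\delta$. The lemma follows from (6), because $4R\delta+2(1-\gamma)\tau M=(1-\gamma)^2B$. □

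### A.2. Proof of Theorem 1

*Proof.* Iterating Lemma 1, with $e_0\le2R$ and $1-c^2\ge(1-\gamma)^2$, gives $e_l^2\le4R^2c^{2l}+B$. The averaged bound follows from $\sum_{l\ge1}c^{2l}=c^2/(1-c^2)\le2\gamma/(1-\gamma)^2$. □

## B. Mean-field Langevin Policy Gradient

### B.1. Proof of Lemma 2

*Proof.* Write $\pi=\pi_\rho$ and $g=g_\rho$, which is a bounded function. The reflection $(w,b)\mapsto(w,-b)$ preserves $\nu$, and it changes the sign of $g$ because $\beta$ is odd. By (2),

$$
\mathrm{KL}(\nu\|\widehat\rho)=\frac1\lambda\int g\,\mathrm d\nu+\log\int e^{-g/\lambda}\,\mathrm d\nu=\log\int e^{g/\lambda}\,\mathrm d\nu. \tag{7}
$$

Assumption 3 provides a probability measure $\mu$, with density $p$ relative to $\nu$, such that $f_\mu=A_\pi$ and $\int\log p\,\mathrm d\mu\le M$. By Fubini's theorem,

$$
\int g\,\mathrm d\mu=\mathbb E_{\sigma_\pi}[A_\pi f_\mu]=\|A_\pi\|_{\sigma_\pi}^2 .
$$

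Restrict the last integral in (7) to $\{p>0\}$ and apply Jensen's inequality under $\mu$:

$$
\mathrm{KL}(\nu\|\widehat\rho)\ge\log\int\frac{e^{g/\lambda}}p\,\mathrm d\mu\ge\int\Big(\frac g\lambda-\log p\Big)\mathrm d\mu\ge\frac{\|A_\pi\|_{\sigma_\pi}^2}\lambda-M .\qquad\square
$$

### B.2. Proof of Theorem 2 and Corollary 1

*Proof.* Fix $t$ and write $\pi=\pi_{\rho_t}$. The Bellman equation reads

$$
A_\pi(s,a)=(1-\gamma)r(s,a)+\gamma\int V_\pi(s')\,P(\mathrm ds'|s,a)-V_\pi(s).
$$

Sum it with weights $\gamma^k$ along a trajectory of $\pi^*$ and take expectations. The bounded terms $V_\pi$ telescope, leaving the identity of Kakade & Langford (2002):

$$
\frac{\mathbb E_{\sigma^*}[A_\pi]}{1-\gamma}=\sum_{k\ge0}\gamma^k\,\mathbb E_{\pi^*}[A_\pi(x_k)]=J^*-J_\pi .
$$

Apply the Cauchy–Schwarz inequality with Assumption 4(ii), and then Lemma 2 with Assumption 5:

$$
J^*-J[\rho_t]=\frac1{1-\gamma}\,\mathbb E_{\sigma_t}\Big[\frac{\mathrm d\sigma^*}{\mathrm d\sigma_t}A_\pi\Big]\le\frac\kappa{1-\gamma}\|A_\pi\|_{\sigma_t}\le\frac\kappa{1-\gamma}\sqrt{2M\lambda}.
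$$

With $K=\kappa/(1-\gamma)$, we have $K\sqrt{2M}\le K^2/4+2M\le\widetilde C_1$. This proves (4), and (1) follows because its exponential term is nonnegative.

For Corollary 1, apply the same lines to each realization of $\rho_\Theta$ and take expectations. □

## C. The Two-Armed Bandit: Proof of Proposition 1

*Proof.* Take $\mathcal S=\{0\}$, $\mathcal A=\{-1,1\}$, any $\gamma\in(0,1)$, $R=1$ and $\beta=\phi=\tanh$. Omitting the state, we have

$$
h_\theta(\pm1)=\tanh(b)\tanh(w_3\pm w_2).
$$

Under $\nu$, the variables $b$, $w_3+w_2$ and $w_3-w_2$ are independent and symmetric. Hence $h_\theta(1)$ and $h_\theta(-1)$ have mean zero, are orthogonal, and have a common variance $v\in(0,1)$. Set $\epsilon=v/4$ and $r(a)=\epsilon a$. Assumptions 1 and 2 then hold.

For any $y:\mathcal A\to[-2\epsilon,2\epsilon]$, the function

$$
p(\theta)=1+\frac{y(1)h_\theta(1)+y(-1)h_\theta(-1)}v
$$

takes values in $[0,2]$ and has $\nu$-integral one. The measure $\mu=p\nu$ satisfies $f_\mu=y$ by orthogonality, and $\mathrm{KL}(\mu\|\nu)\le\log2$. Since $|Q_\pi|,|A_\pi|\le2\epsilon$ for every $\pi$, Assumption 3 holds with $M=\log2$.

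There is only one state, so $\sigma_\pi=\varsigma_\pi=\pi$ and we may take $\iota=1$. The bound $|f_\rho|\le1$ gives $\pi_\rho(a)\ge(1+e^2)^{-1}>1/9$ for both actions. The optimal policy always plays $1$. Therefore

$$
\|\mathrm d\sigma^*/\mathrm d\sigma_{\pi_\rho}\|_{\sigma_{\pi_\rho}}^2=\frac1{\pi_\rho(1)}\le9,\qquad
J^*-J[\rho]=2\epsilon\,\pi_\rho(-1)\ge\frac{2\epsilon}9,
$$

which proves items 1 and 2. Item 3 follows from (7), because $|g_\rho|\le2\epsilon<1/2<\log2$.

Finally, $J[\rho]=\epsilon\tanh\big((f_\rho(-1)-f_\rho(1))/2\big)$. Its second variation is uniformly bounded because $h_\theta$ and $\tanh''$ are bounded. □
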